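# One-Sided Uniform Hanson–Wright Inequalities and Sparse Recovery from Heavy-Tailed Random Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower deviation inequality for $\|A\xi\|_2^2$, uniform over a family of matrices, in which the independent entries of $\xi$ may have arbitrary tails. We then locate the threshold for uniform $s$-sparse recovery by basis pursuit from heavy-tailed partial random circulant matrices, with any fixed set of rows. For a Weibull generator of shape $0<\alpha\le1$ and $2\le s\le n^{1-\varepsilon}$, the threshold is $s\log n+\sqrt s\log^{1/\alpha}n$ up to a power of $\log\log n$. The restricted isometry property needs at least of order $s\log^{2/\alpha}n$ rows in that range. For power-law tails of index $q>2$ and $2\le s\le n^{2/q-\varepsilon}$, the threshold has exact order $\sqrt s\,n^{1/q}$.

*Keywords:* heavy-tailed random vector, chaining, uniform Hanson–Wright inequality, partial random circulant matrix, basis pursuit.

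## 1. Introduction and Main Result

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent entries and let $A$ be an $m\times n$ matrix with spectral norm $\|A\|$. If the entries are centered and $\|\xi_i\|_{\Psi_2}\le L$, the Hanson–Wright inequality [15] gives
$$\mathsf P\big\{\big|\|A\xi\|_2^2-\mathsf E\|A\xi\|_2^2\big|\ge t\big\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{L^4\|A^\top A\|_F^2},\frac t{L^2\|A\|^2}\Big\}\Big).$$
Krahmer, Mendelson and Rauhut [9] made this uniform over a family $\mathcal A$. With $M_F(\mathcal A)=\sup_{A\in\mathcal A}\|A\|_F$ and $\Lambda_0=\gamma_2(\mathcal A,\|\cdot\|)+\sqrt p\sup_{A\in\mathcal A}\|A\|$, they proved
$$\Big\|\sup_{A\in\mathcal A}\big|\|A\xi\|_2^2-\mathsf E\|A\xi\|_2^2\big|\Big\|_{L_p}\lesssim L^2\Lambda_0\big(M_F(\mathcal A)+\Lambda_0\big).\tag{1.1}$$
It follows that an $m\times n$ partial circulant matrix with a subgaussian generator has the restricted isometry property (R.I.P.) of order $s$ when $m\gtrsim s\log^2s\log^2n$. Basis pursuit then recovers all sparse vectors.

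Dai, Su, Ulyanov and Wang [4] extended (1.1) to $\alpha$-subexponential entries with $1\le\alpha\le2$. Dai and Su [3] treated $0<\alpha\le1$, where their condition for the R.I.P. is $m\gtrsim s^{2/\alpha}\log^{4/\alpha}n$. Truncation and (1.1) give the alternative condition $m\gtrsim s\log^2s\log^{2+4/\alpha}n$.

No two-sided inequality can remove this multiplicative effect of the tails. Each row of a circulant matrix contains every entry of $\xi$, so the R.I.P. forces
$$m\gtrsim(\xi_1^*)^2+\dots+(\xi_s^*)^2,\tag{1.2}$$
where $\xi_l^*$ is the $l$-th largest of the $|\xi_i|$.

Recovery, however, needs only a lower bound. For independent rows, Lecué and Mendelson [10] and Dirksen, Lecué and Rauhut [5] obtained such bounds under weak moment assumptions by the small-ball method. That method relies on the independence of the rows. For heavy-tailed convolutions, Mendelson and Paouris [13] proved a lower bound for one fixed vector and random rows. Our aim is a uniform bound for arbitrary rows.

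Fix $B>0$ and split $\xi=\zeta+\eta$, where
$$\eta_i=\begin{cases}\xi_i,&|\xi_i|>B,\\ \mathsf E[\xi_i\mid|\xi_i|\le B],&|\xi_i|\le B.\end{cases}\tag{1.3}$$
The $\zeta_i$ are independent, centered and bounded by $2B$, both unconditionally and conditionally on $\eta$.

Suppose that $\mathcal A$ lies in the convex hull of $m\times n$ matrices $X_1,\dots,X_N$ with $\|X_j\|\le R$. For $p\ge1$ put
$$\Gamma=\gamma_{2,2}(\mathcal A,\|\cdot\|)+R\sqrt{p+\log N},\qquad\Lambda=\Gamma\log\log(16m).$$
The functional $\gamma_{2,2}\le\gamma_2$ is defined in (2.1). For $y\in\mathbb R^n$ and a standard Gaussian vector $g$, let
$$\Theta(y)=\sup_{A\in\mathcal A}\mathsf E_g\sup_{A'\in\mathcal A}|\langle Ag,A'y\rangle|.$$

**Theorem 1.1.** *Let $\xi$ have independent entries, with no assumption on their moments. For $p\ge1$, with probability at least $1-2e^{-p}$, every $A\in\mathcal A$ satisfies*
$$\|A\xi\|_2^2\ge\mathsf E\|A\zeta\|_2^2-CB^2\Lambda\big(M_F(\mathcal A)+\Lambda\big)-CB\log(2m)\,\Theta(\eta).$$

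**Remark 1.1.** The large entries enter linearly, and no chaining is needed to estimate their contribution:
$$\Theta(y)\le\sqrt{2\log(2N)}\,\sup_{A\in\mathcal A}\max_j\|A^\top X_jy\|_2.$$

The table summarizes our results for partial circulant matrices with any fixed set of rows (Theorems 4.1–4.3). The third column comes from (1.2).

| $\mathsf P\{\lvert\xi_i\rvert>t\}$ | Range of $s\ge2$ | R.I.P. needs at least | Threshold for basis pursuit |
|---|---|---|---|
| $e^{-ct^\alpha}$, $\alpha\le1$ | $s\le n^{1-\varepsilon}$ | $s\log^{2/\alpha}n$ | $(s\log n+\sqrt s\log^{1/\alpha}n)(\log\log n)^{O(1)}$ |
| $\asymp t^{-q}$, $q>2$ | $s\le n^{1-\varepsilon}$ | $s(n/s)^{2/q}$ | $(s+\sqrt s\,n^{1/q})\log^{O(1)}n$ |
| $\asymp t^{-q}$, $q>2$ | $s\le n^{2/q-\varepsilon}$ | $s(n/s)^{2/q}$ | $\asymp\sqrt s\,n^{1/q}$ |

The proof of Theorem 1.1 never bounds $\|A\eta\|_2$. It shows that $A\eta$, however long, is too poorly correlated with $A\zeta$ to cancel it. This step is a localized relative of Maurer's chain rule [12]. To reach $\gamma_{2,2}$, we chain through minimizers of relative entropy and group the levels dyadically, as in the Rademacher–Menshov theorem.

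Square-sum chaining on convex sets goes back to Talagrand (see [16]), and we estimate $\gamma_{2,2}$ by van Handel's interpolation method [19]. A single entropy budget shared by all scales is also the key to the work of Burstein, Iosevich and Krause [1] on subsampled Fourier matrices.

Section 2 collects the tools, Section 3 proves Theorem 1.1, and Section 4 treats circulant matrices.

## 2. Preliminaries

### 2.1. Notations

The letters $C,c$ denote positive constants, and $a\lesssim b$ means $a\le Cb$. The constants are universal in Sections 2 and 3. The vectors $g,g'$ are independent and standard Gaussian, and $\epsilon_i$ are independent random signs. We put $\|X\|_{\Psi_\alpha}=\inf\{t:\mathsf E\exp(|X/t|^\alpha)\le2\}$.

An increasing sequence $(\mathcal T_k)_{k\ge0}$ of partitions of a metric space $T$ is *admissible* if $|\mathcal T_k|<2^{2^k}$. Let $T_k(x)$ be the cell containing $x$. Taking infima over admissible sequences, define
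$$\gamma_2(T)=\inf\sup_x\sum_k2^{k/2}\operatorname{diam}T_k(x),\qquad\gamma_{2,2}(T)^2=\inf\sup_x\sum_k2^k\big(\operatorname{diam}T_k(x)\big)^2.\tag{2.1}$$
Let $\operatorname{ent}_k(T)$ be the infimum of the radii for which fewer than $2^{2^k}$ balls cover $T$.

### 2.2. Tails and Moments

We use Gaussian concentration and Sudakov's minoration [11] freely. We also use hypercontractivity [8]: if a complex random variable $X$ has Wiener chaos components $X_k$, then
$$\|X\|_{L_r}^2\le\sum_k(r-1)^k\|X_k\|_{L_2}^2,\qquad r\ge2.\tag{2.2}$$

**Lemma 2.1** ([17, Theorem 4.1.1], [18, Theorem I]). *Let $M_i$ be independent centered $m\times m$ random matrices, and let $v=\max\{\|\sum\mathsf EM_iM_i^\top\|,\|\sum\mathsf EM_i^\top M_i\|\}$. Then*
$$\mathsf E\Big\|\sum M_i\Big\|\lesssim\sqrt{v\log(2m)}+\log(2m)\big(\mathsf E\max_i\|M_i\|^2\big)^{1/2}.$$
*If each $M_i$ is $g_i$ times a fixed matrix, the second term can be omitted.*

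### 2.3. Contraction and Decoupling

**Lemma 2.2.** *Let $\zeta$ have independent centered entries bounded by $b$.*

*(i) $\mathsf Ef(\zeta)\le\mathsf Ef(2bg)$ for every convex $f$.*

*(ii) For every family $\mathcal M$ of symmetric matrices and $p\ge1$,*
$$\Big\|\sup_{M\in\mathcal M}|\zeta^\top M\zeta-\mathsf E\zeta^\top M\zeta|\Big\|_{L_p}\lesssim b^2\Big\|\sup_{M\in\mathcal M}|g^\top Mg'|\Big\|_{L_p}.$$

Part (i) holds because $\zeta_i$ is dominated in convex order by $b\epsilon_i$, and $\epsilon_i$ by $2g_i$. Part (ii) is a special case of [4, Proposition 3.1].

### 2.4. Relative Entropy

For probability vectors, write $D(\lambda\|\nu)=\sum_j\lambda_j\log(\lambda_j/\nu_j)$. The next lemma is a form of Csiszár's inequality [2].

**Lemma 2.3.** *Let $P$ be a compact convex set of probability vectors on which $D(\cdot\|\nu)$ is finite. Let $\psi$ be convex, and let $\lambda_*$ minimize $\phi=D(\cdot\|\nu)+\psi$ on $P$. Then*
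$$D(\lambda\|\lambda_*)\le\phi(\lambda)-\phi(\lambda_*),\qquad\lambda\in P.$$
*If $\psi$ is a nonnegative quadratic form, $\psi(\lambda-\lambda_*)$ may be added to the left side.*

*Proof.* The derivative of $\phi$ at $\lambda_*$ in the direction $\lambda-\lambda_*$ is nonnegative. The entropy contributes $D(\lambda\|\nu)-D(\lambda_*\|\nu)-D(\lambda\|\lambda_*)$ to it. The function $\psi$ contributes at most $\psi(\lambda)-\psi(\lambda_*)$. In the quadratic case it contributes exactly this amount minus $\psi(\lambda-\lambda_*)$. ∎

### 2.5. The Functional $\gamma_{2,2}$

**Lemma 2.4** ([19, Theorem 3.1]). *Let $a\ge0$ and $s_k(x)\ge0$. Suppose that $\operatorname{ent}_k(S)\le a\operatorname{diam}S+\sup_{x\in S}s_k(x)$ for all $k\ge0$ and $S\subset T$. Then*
$$\gamma_{2,2}(T)\lesssim a\,\gamma_{2,2}(T)+\sup_{x\in T}\Big(\sum_k2^ks_k(x)^2\Big)^{1/2}.$$

**Lemma 2.5.** *For subsets $T_1,\dots,T_d$ of a normed space, $d\ge2$,*
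$$\gamma_{2,2}\Big(\bigcup_iT_i\Big)\lesssim\max_i\gamma_{2,2}(T_i)+\sqrt{\log d}\,\operatorname{diam}\bigcup_iT_i,\qquad\gamma_{2,2}\Big(\sum_iT_i\Big)\lesssim\sqrt d\sum_i\gamma_{2,2}(T_i).$$

*Proof.* For the union, make the sets disjoint and let $k_0$ be least with $2^{2^{k_0}}\ge d$. Use the trivial partition up to level $k_0$. At level $k+1>k_0$, use the union of the level-$k$ partitions.

For the sum, fix a decomposition of each point. Use the product of the level-$k$ partitions at level $k+\lceil\log_2d\rceil$, and the trivial partition at earlier levels. ∎

Let $\mathcal S=\{x\in\mathbb R_+^n:\|x\|_1\le1\}$. We identify $x\in\mathcal S$ with the probability measure on $\{0,e_1,\dots,e_n\}$ whose mean is $x$. The next lemma is a multiscale form of Maurey's empirical method.

**Lemma 2.6.** *Let $P\subset\mathcal S$ be compact and convex, with $D(x\|\nu)\le H$ on $P$ for some $\nu\in\mathcal S$ and $H\ge1$. Let $\|\cdot\|$ be a norm, and suppose that for some integer $t_0\ge1$,*
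$$\operatorname{diam}P\le\frac\sigma{\sqrt{t_0}},\qquad\mathsf E\Big\|\sum_{i\le t}\epsilon_iY_i\Big\|\le\sigma\sqrt t\quad(t\ge t_0),$$
*whenever the $Y_i$ are i.i.d. with a law in $P$. Then $\gamma_{2,2}(P)\lesssim\sigma\sqrt H$.*

*Proof.* We first show that for $z\in P$, $h>0$ and $k\ge2$,
$$\operatorname{ent}_k\{x\in P:D(x\|z)\le h\}\lesssim\sigma\sqrt h\,2^{-k/2}.\tag{2.3}$$
Let $t=\lfloor2^k/(8h)\rfloor$. If $t<t_0$, the bound on the diameter suffices.

Otherwise, let $E_x$ be the event that the mean of $t$ samples lies within $4\sigma/\sqrt t$ of $x$. By symmetrization, $x^{\otimes t}(E_x)\ge1/2$. The data processing inequality gives
$$th\ge\tfrac12\log\big(1/z^{\otimes t}(E_x)\big)-\log2,$$
so $z^{\otimes t}(E_x)\ge\frac14e^{-2^k/4}$. Points more than $8\sigma/\sqrt t$ apart have disjoint events. Hence a set with this separation has at most $4e^{2^k/4}<2^{2^k}$ points, which proves (2.3).

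Let $\phi=D(\cdot\|\nu)$ and $\beta>0$. Define
$$f_k(x)=\min_{y\in P}\big\{\phi(y)+\beta2^k\|x-y\|^2\big\},$$
with minimizer $\pi_kx$. We have $0\le f_k\le H$ and $f_k(x)-f_{k-1}(x)\ge\beta2^{k-1}\|x-\pi_kx\|^2$. Therefore
$$\sum_{k\ge1}2^k\|x-\pi_kx\|^2\le2H/\beta.$$

For $S\subset P$, put $u=\sup_{x\in S}\|x-\pi_kx\|$ and $d=u+\operatorname{diam}S$. Fix $x_0\in S$ and $z=\pi_kx_0$. For $x\in S$, Lemma 2.3 and then the minimality of $\pi_kx$ give
$$D(\pi_kx\|z)\le\phi(\pi_kx)-\phi(z)+\beta2^kd^2\le2\beta2^kd^2.$$
By (2.3), $\operatorname{ent}_k(S)\le u+C\sigma\sqrt\beta\,d$ for $k\ge2$.

Take $\beta=c/\sigma^2$ with $c$ small. Apply Lemma 2.4 with $s_0=s_1=\sigma$ and $s_k(x)=2\|x-\pi_kx\|$ for $k\ge2$. Since $P$ is bounded and finite dimensional, $\gamma_{2,2}(P)$ is finite, and the first term can be absorbed. ∎

## 3. Proof for Theorem 1.1

We prove one moment bound for the bounded part of $\xi$ and one for the cross term. Both use the same chain. By monotone convergence we may assume that the index sets are finite. Write $M=M_F(\mathcal A)$, which we may assume positive.

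Let $J\ge1$ be least such that $K=2^J$ satisfies $2^K\ge m$. Then $J\Gamma\lesssim\Lambda$ and $K\lesssim\log(2m)$. Put $r_k=2^{k+\lceil\log_2p\rceil}$. Shifting an admissible sequence gives increasing partitions $\mathcal T_1,\dots,\mathcal T_K$ of $\mathcal A$ with
$$|\mathcal T_k|\le2^{r_k},\qquad\sum_kr_ka_k^2\le2\Gamma^2,\qquad a_k=\operatorname{diam}T_k(A).\tag{3.1}$$

Write $X(\lambda)=\sum_j\lambda_jX_j$. For each $A\in\mathcal A$, fix a probability vector $\lambda(A)$ with $X(\lambda(A))=A$. With $\nu$ uniform on $\{1,\dots,N\}$, let
$$\phi(\lambda)=\frac{R^2}{\Gamma^2}D(\lambda\|\nu)+\frac{\|X(\lambda)\|_F^2}{M^2}.$$
Let $\lambda_k$ minimize $\phi$ on $P_k=\operatorname{conv}\{\lambda(A'):A'\in T_k(A)\}$. Set $A_k=X(\lambda_k)$ and $A_0=0$.

For $k\ge1$, the matrix $A_k$ lies in $\operatorname{conv}T_k(A)$ and depends only on that cell. The sets $P_k$ decrease, and $0\le\phi\le2$ on them. Lemma 2.3 gives
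$$\frac{R^2}{\Gamma^2}D(\lambda\|\lambda_k)+\frac{\|X(\lambda)-A_k\|_F^2}{M^2}\le\phi(\lambda)-\phi(\lambda_k),\qquad\lambda\in P_k.\tag{3.2}$$

For $0\le l\le J$, let $\mathcal I_l$ be the partition of $(0,K]$ into intervals of length $2^l$. For $I=(a,b]$, write $A_I=A_b-A_a$. Let $I^-$ and $I^+$ be the left and right halves of $I$.

**Lemma 3.1.** *Let $E_k\subset\mathbb R^m$ satisfy $|E_k|\le e^{4r_k}$ for $1\le k\le K$. There is a random variable $U$ with $\|U\|_{L_p}\lesssim1$ such that, for all $A\in\mathcal A$, all choices $w_I\in E_{\max I}$ and all $1\le l\le J$,*
$$\|(A-A_K)g\|_2\le U\Gamma,\tag{3.3}$$
$$\sum_{I\in\mathcal I_0}|\langle A_Ig,w_I\rangle|\le U\Gamma\Big(\sum_{I\in\mathcal I_0}\|w_I\|_2^2\Big)^{1/2},\tag{3.4}$$
$$\sum_{I\in\mathcal I_l}|\langle A_{I^+}g,w_{I^-}\rangle|\le U\Gamma\Big(\sum_{I\in\mathcal I_{l-1}}\|w_I\|_2^2\Big)^{1/2}.\tag{3.5}$$

*Proof.* Add a $1/2$-net of the unit sphere to $E_K$. Since $r_K\ge m$, we still have $|E_k|\le e^{5r_k}$.

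Fix a cell of $\mathcal T_k$ and a unit vector $w$. The variables $G_j=\langle X_jg,w\rangle$ have variance at most $R^2$. For real $t$, the Gibbs variational principle gives
$$t\sum_j\lambda_jG_j\le D(\lambda\|\lambda_k)+\log\sum_j(\lambda_k)_je^{tG_j}.$$
The last term has mean at most $t^2R^2/2$. Optimizing over $t$ of either sign, we see that
$$Y_h=\sup\big\{|\langle(X(\lambda)-A_k)g,w\rangle|:\lambda\in P_k,\ D(\lambda\|\lambda_k)\le h\big\}$$
has mean at most $3R\sqrt h$. It is also an $a_k$-Lipschitz function of $g$. With $h_i=4^ir_ka_k^2/R^2$, concentration gives
$$\mathsf P\{Y_{h_i}>(3+u)2^i\sqrt{r_k}\,a_k\}\le e^{-u^24^ir_k/2}.$$

Sum over $i\ge0$, all $k$, all cells and all normalized $w\in E_k$. For $u\ge5$ the total is at most $Ce^{-u^2p/4}$. For each $\lambda$, take the least $i$ with $D(\lambda\|\lambda_k)\le h_i$; the case $a_k=0$ is trivial. We obtain $U_0$ with $\|U_0\|_{L_p}\lesssim1$ and
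$$|\langle(X(\lambda)-A_k)g,w\rangle|\le U_0\|w\|_2\big(R\sqrt{D(\lambda\|\lambda_k)}+\sqrt{r_k}\,a_k\big)\tag{3.6}$$
for all $A$, $k$, $\lambda\in P_k$ and $w\in E_k$. A plain union bound lets us also require
$$|\langle(A_k-A_{k-1})g,w\rangle|\le U_0\|w\|_2\sqrt{r_k}\,\|A_k-A_{k-1}\|,\qquad w\in E_k.\tag{3.7}$$

Take $U=CU_0$. Applying (3.6) on the net, with $\lambda=\lambda(A)$, gives (3.3). We have $r_1\|A_1\|^2\le4\Gamma^2$ and $\|A_k-A_{k-1}\|\le a_{k-1}$ for $k\ge2$. So (3.7), (3.1) and Cauchy–Schwarz give (3.4).

For (3.5), apply (3.6) to each $I^+=(b,c]$, with $k=b$ and $\lambda=\lambda_c$. These intervals are disjoint and $\phi(\lambda_k)$ is nondecreasing in $k$. Hence (3.2) gives $\sum R^2D(\lambda_c\|\lambda_b)\le2\Gamma^2$. Now use (3.1) and Cauchy–Schwarz again. ∎

**Proposition 3.1.** *For $\zeta$ as in (1.3),*
$$\Big\|\sup_{A\in\mathcal A}\big|\|A\zeta\|_2^2-\mathsf E\|A\zeta\|_2^2\big|\Big\|_{L_p}\lesssim B^2\Lambda(M+\Lambda).$$

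*Proof.* Put
$$Z_l=\Big\|\sup_A\Big|\sum_{I\in\mathcal I_l}\langle A_Ig,A_Ig'\rangle\Big|\Big\|_{L_p},\qquad S_l=\Big\|\sup_A\sum_{I\in\mathcal I_l}\|A_Ig\|_2^2\Big\|_{L_p}.$$
By (3.2), $\sum_{I\in\mathcal I_l}\|A_I\|_F^2\le3M^2$. For symmetric $Q$ we have $g^\top Qg-g'^\top Qg'=(g+g')^\top Q(g-g')$. Jensen's inequality and rotation invariance therefore give
$$S_l\le3M^2+2Z_l.$$

Condition on $g'$ and apply Lemma 3.1 with $w_I=A_Ig'$. At most $k2^{r_k}$ such vectors have $\max I=k$. By (3.4), $Z_0\lesssim\Gamma\sqrt{S_0}$.

Next expand $A_I=A_{I^-}+A_{I^+}$. One mixed sum is bounded by (3.5), and the other has the same distribution. This gives
$$Z_l\le Z_{l-1}+C\Gamma\sqrt{S_{l-1}}.$$
Thus $Z=\max_lZ_l$ satisfies $Z\lesssim\Lambda\sqrt{M^2+Z}$. It follows that $Z\lesssim\Lambda(M+\Lambda)$ and $S_J\lesssim(M+\Lambda)^2$.

The only interval of $\mathcal I_J$ has $A_I=A_K$. By (3.3) and independence,
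$$\Big\|\sup_A|\langle Ag,Ag'\rangle|\Big\|_{L_p}\lesssim Z_J+\Gamma\sqrt{S_J}+\Gamma^2\lesssim\Lambda(M+\Lambda).$$
Lemma 2.2(ii) finishes the proof. ∎

**Proposition 3.2.** *Let $W\subset\mathbb R^m$ be bounded, and let $\Theta=\sup_{A\in\mathcal A}\mathsf E\sup_{w\in W}|\langle Ag,w\rangle|$. Then, with $0/0=0$,*
$$\Big\|\sup_{A\in\mathcal A,\,w\in W}\frac{|\langle Ag,w\rangle|}{\Lambda\|w\|_2+\log(2m)\,\Theta}\Big\|_{L_p}\lesssim1.$$

*Proof.* Write $\Delta_k=A_k-A_{k-1}$. By convexity, $\mathsf E\sup_{w\in W}|\langle\Delta_kg,w\rangle|\le2\Theta$. For each cell of $\mathcal T_k$, Sudakov's minoration splits $W$ into at most $2^{r_k}$ pieces of diameter at most $C\Theta/\sqrt{r_k}$ in the seminorm $\|\Delta_k^\top w\|_2$.

Given $(A,w)$, let $W_k$ be the intersection of the pieces containing $w$ at levels $1,\dots,k$. The pair $(T_k(A),W_k)$ takes at most $2^{3r_k}$ values.

Let $w_k$ be the point of least Euclidean norm in $\operatorname{conv}W_k$. Put $w_0=0$ and $w_{(a,b]}=w_b-w_a$. These convex sets are nested and contain $w$, so $\|w_b-w_a\|_2^2\le\|w_b\|_2^2-\|w_a\|_2^2$. Hence
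$$\sum_{I\in\mathcal I_l}\|w_I\|_2^2\le\|w\|_2^2,\qquad0\le l\le J.\tag{3.8}$$

Two indices $j<k$ lie in different halves of exactly one dyadic interval. Therefore
$$\langle Ag,w\rangle=\langle(A-A_K)g,w\rangle+\sum_{I\in\mathcal I_0}\langle A_Ig,w_I\rangle+\sum_{l=1}^J\sum_{I\in\mathcal I_l}\langle A_{I^+}g,w_{I^-}\rangle+\sum_{k=1}^K\langle\Delta_kg,w-w_k\rangle.$$
At most $k2^{3r_k}$ vectors $w_I$ have $\max I=k$. By Lemma 3.1 and (3.8), the first three terms total at most $(J+2)U\Gamma\|w\|_2$ in absolute value.

For a fixed pair $(T_k(A),W_k)$, the variable $\sup_{w\in W_k}|\langle\Delta_kg,w-w_k\rangle|$ has mean at most $4\Theta$ and Lipschitz constant at most $C\Theta/\sqrt{r_k}$. By concentration and a union bound, all these variables are at most $U'\Theta$, where $\|U'\|_{L_p}\lesssim1$. The last term is thus at most $KU'\Theta$ in absolute value. ∎

*Proof of Theorem 1.1.* Condition on $\eta$ and take $W=\{A\eta:A\in\mathcal A\}$. The supremum in Proposition 3.2 is a seminorm of $g$, so Lemma 2.2(i) applies. With probability at least $1-e^{-p}$, all $A\in\mathcal A$ satisfy
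$$|\langle A\zeta,A\eta\rangle|\le CB\big(\Lambda\|A\eta\|_2+\log(2m)\Theta(\eta)\big).$$
On this event, completing the square in $\|A\eta\|_2$ gives
$$\|A\xi\|_2^2=\|A\zeta\|_2^2+2\langle A\zeta,A\eta\rangle+\|A\eta\|_2^2\ge\|A\zeta\|_2^2-C^2B^2\Lambda^2-2CB\log(2m)\Theta(\eta).$$
Proposition 3.1 and Markov's inequality control $\|A\zeta\|_2^2$ outside another event of probability $e^{-p}$. ∎

## 4. Applications

Index vectors by $\mathbb Z_n$, with $n\ge16$. Let $H_z=(z_{i-j})_{i,j}$, and let $R_\Omega$ be the restriction to an arbitrary fixed set $\Omega\subset\mathbb Z_n$ of size $m$. Throughout this section, $\xi$ has independent centered entries of variance one, and
$$\Phi=\frac1{\sqrt m}R_\Omega H_\xi,\qquad\kappa_s=\inf\{\|\Phi x\|_2:\|x\|_2=1,\ \|x\|_1\le\sqrt s\}.$$

A lower bound on $\kappa_{9s}$ gives recovery. Indeed, every $h$ satisfies $\|h\|_2\le\|h\|_1/(3\sqrt s)+\|\Phi h\|_2/\kappa_{9s}$, which implies the $\ell_2$-robust null space property of order $s$. Suppose that $\|y-\Phi x\|_2\le\varrho$, and let $x^\sharp$ minimize $\|z\|_1$ subject to $\|y-\Phi z\|_2\le\varrho$. By [6, Theorem 4.22],
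$$\|x-x^\sharp\|_2\lesssim\frac1{\sqrt s}\min_{z\ s\text{-sparse}}\|x-z\|_1+\frac\varrho{\kappa_{9s}}.$$
In particular, basis pursuit (the case $\varrho=0$) recovers every $s$-sparse vector.

The bounds of [3, 4, 9] for fixed $\Omega$ were recalled in Section 1. Improvements of [9] for random $\Omega$ and light-tailed generators appear in [7, 14]. The following results hold for every $\Omega$.

**Theorem 4.1.** *Let $0<\alpha\le1$, $0<\delta<1$ and $\|\xi_i\|_{\Psi_\alpha}\le L$. If*
$$m\ge C(\alpha,L,\delta)\big(s\log n+\sqrt s\log^{1/\alpha}n\big)(\log\log n)^{6+4/\alpha},$$
*then $\kappa_s^2\ge1-\delta$ with probability at least $1-1/n$.*

**Theorem 4.2.** *Let $q>2$, $\|\xi_i\|_{L_q}\le L$, $t\ge1$ and $0<\delta,\varepsilon<1$. Each conclusion below holds with probability at least $1-t^{-q}-1/n$.*

*(i) If $m\ge C(q,L,\delta)\big(s\log^5n+t\sqrt s\,n^{1/q}\log^{5/2}n\big)$, then $\kappa_s^2\ge1-\delta$.*

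*(ii) If $m\ge C(q,L,\varepsilon)\big(sn^\varepsilon+t\sqrt s\,n^{1/q}\big)$, then*
$$\|\Phi x\|_1\ge c(q,L)\sqrt m\,\|x\|_2\quad\text{whenever }\|x\|_1\le\sqrt s\|x\|_2.$$
*In particular, $\kappa_s\ge c(q,L)$.*

**Theorem 4.3.** *Let the $\xi_i$ be i.i.d. and symmetric, in one of the following cases:*

- *(a) $\mathsf P\{|\xi_1|>t\}=e^{-(t/a)^\alpha}$ with $0<\alpha\le1$, and $b_n=\log^{1/\alpha}n$;*
- *(b) $\mathsf P\{|\xi_1|>t\}\asymp t^{-q}$ for $t\ge1$ with $q>2$, and $b_n=n^{1/q}$.*

*For $0<\varepsilon<1$ there are $c>0$ and $n_0$, depending only on $\varepsilon$ and the law, with the following property. If $n\ge n_0$, $2\le s\le n^{1-\varepsilon}$ and*
$$m\le c\,(s\log n+\sqrt s\,b_n),$$
*then with probability at least $1-\varepsilon$ basis pursuit fails to recover some $s$-sparse vector.*

We have not optimized the powers of $\log\log n$ in Theorem 4.1 or of $\log n$ in Theorem 4.2(i). In the proofs of the three theorems, constants may depend on the fixed parameters of the statement. Since $m\le n$, enlarging $C$ in Theorems 4.1 and 4.2 lets us assume that $n$ is large.

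### 4.1. The Chaining Functional

Let $V_x=R_\Omega H_x$, so that $V_x\xi=\sqrt m\,\Phi x$. Put
$$\mathcal K_s=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt s\},\qquad\ell=\log\frac{em\log n}s,\qquad\hat x(\omega)=\sum_jx_je^{-2\pi\mathrm i\omega j/n}.$$
Vectors in $\mathbb R^\Omega$ are extended by zero.

**Proposition 4.1.** *For $1\le s\le m$, we have $\gamma_{2,2}(\{V_x:x\in\mathcal K_s\},\|\cdot\|)\lesssim\ell^2\sqrt{s\log n}$.*

*Proof.* We work with the norm $x\mapsto\|V_x\|$. Let $\Sigma=\Omega\cup(-\Omega)$ and $\mu(x)=\max_k\sum_{j\in k+\Sigma}|x_j|$. Diagonalization and Schur's test give
$$\|V_x\|\le\|\hat x\|_\infty,\qquad\|V_x\|^2\le\|x\|_1\,\mu(x).\tag{4.1}$$
Suppose that $Y_i\in\{0,e_1,\dots,e_n\}$, and that $y$ is $\sum_{i\le t}\epsilon_iY_i$ or $\sum_{i\le t}g_iY_i$. A union bound over the frequencies gives
$$\mathsf E\|\hat y\|_\infty\lesssim\sqrt{t\log n}.\tag{4.2}$$

*Decomposition.* By Lemma 2.5, applied to positive and negative parts, it suffices to prove the bound $\ell^2\sqrt{\log n}$ for the set $\{x\in\mathcal S:\|x\|_2^2\le1/s\}$.

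Given such an $x$, repeatedly remove its restriction to a translate of $\Sigma$ with the largest remaining mass. The removed masses are nonincreasing, so the $t$-th is at most $1/t$. Let $d=\lceil3\log_2\log n\rceil$. For $0\le l<d$, let $x^{(l)}$ be the part removed at the steps $2^l\le t<2^{l+1}$. Let $x^{(d)}$ be the rest. Then $\mu(x^{(l)})\le2^{-l}$ for all $l\le d$.

*The pieces with $l<d$.* Fix a union $F$ of $2^l$ translates of $\Sigma$. Consider the convex set of $x\in\mathcal S$ supported in $F$ with $\|x\|_2^2\le1/s$. Let $\nu$ give mass $1/2$ to $0$ and mass $1/(2|F|)$ to each $e_j$ with $j\in F$. By Jensen's inequality,
$$D(x\|\nu)\le\log(2+2|F|/s)\lesssim\ell.$$
By (4.2) and Lemma 2.6 with $t_0=1$, this set has $\gamma_{2,2}\lesssim\sqrt{\ell\log n}$.

There are at most $n^{2^l}$ choices of $F$, and $\|V_{x^{(l)}}\|\le2^{-l/2}$ by (4.1). By Lemma 2.5, the set of all $x^{(l)}$ also has $\gamma_{2,2}\lesssim\sqrt{\ell\log n}$.

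*The last piece.* The convex set $P=\{x\in\mathcal S:\mu(x)\le2^{-d}\}$ has diameter at most $2\cdot2^{-d/2}$. Let $Y_1,\dots,Y_t$ be i.i.d. with a law in $P$, where $t\ge t_0=2^d$. Put $\mu_0=\mu(\sum_iY_i)$. This is a maximum of $n$ binomial variables, so
$$\mathsf E\mu_0\lesssim2^{-d}t+\log n\lesssim t/\log^2n.$$

Condition on the $Y_i$, and let $y=\sum g_iY_i$ and $y'=\sum g_i'Y_i$. Apply Lemma 2.2(ii) to the forms $\|\sum\epsilon_iV_{Y_i}^\top v\|_2^2$ with $\|v\|_2=1$. This gives
$$\mathsf E\Big\|\sum_i\epsilon_iV_{Y_i}\Big\|^2\le t+C\,\mathsf E\|V_yV_{y'}^\top\|.$$

For every vector $f$, both $\sum_i\|R_\Omega H_{Y_i}f\|_2^2$ and $\sum_i\|R_\Omega H_{Y_i}^\top f\|_2^2$ are at most $\mu_0\|f\|_2^2$. Circulant matrices commute. Hence, given $y$, the series
$$V_yV_{y'}^\top=\sum_ig_i'R_\Omega H_yH_{Y_i}^\top R_\Omega^\top$$
has variance parameter at most $\mu_0\|\hat y\|_\infty^2$. Lemma 2.1 and (4.2) give $\mathsf E\|V_yV_{y'}^\top\|\lesssim\sqrt{\mu_0t}\log n$. Its average over the $Y_i$ is at most $Ct$.

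Lemma 2.6 now applies with $\sigma=C$ and $H=\log(n+1)$, so $\gamma_{2,2}(P)\lesssim\sqrt{\log n}$. Adding the $d+1\lesssim\ell$ pieces by Lemma 2.5 completes the proof. ∎

### 4.2. Proofs of Theorems 4.1 and 4.2(i)

Let $B\ge2$ and $\tau=2\max_i\mathsf E\xi_i^2\mathbf 1\{|\xi_i|>B\}$. Then the $\eta_i$ are centered, and
$$\mathsf E\eta_i^2\le\tau,\qquad1-\tau\le\mathsf E\zeta_i^2\le1,\qquad|\eta_i|\le|\xi_i|\mathbf 1\{|\xi_i|>B\}+\tau.$$

Apply Theorem 1.1 to $\{V_x:x\in\mathcal K_s\}$, with $p=3\log n$ and the $2n$ matrices $\pm\sqrt sV_{e_j}$. By Proposition 4.1, with probability at least $1-2n^{-3}$,
$$\kappa_s^2\ge1-\tau-CB^2(\lambda+\lambda^2)-\frac{CB\log(2m)}m\Theta(\eta),\qquad\lambda=\ell^3\sqrt{\frac{s\log n}m}.\tag{4.3}$$

Let $u_j=V_{e_j}\eta$, so that $V_x\eta=\sum_jx_ju_j$. For $x\in\mathcal K_s$ we have $\|V_x^\top u_j\|_2\le\|\hat u_j\|_\infty$, and the entries of $V_xg$ have variance at most one. Hence
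$$\Theta(\eta)\lesssim\sqrt s\,\min\Big\{\sqrt{\log n}\max_j\|\hat u_j\|_\infty,\ \sqrt{\log(2m)}\max_j\|u_j\|_1\Big\}.\tag{4.4}$$

For $b\ge\sqrt{\tau m}$, put $\eta_i'=\eta_i\mathbf 1\{|\eta_i|\le b\}$ and $u_j'=V_{e_j}\eta'$. Each $\hat u_j'(\omega)$ is a sum of independent terms bounded by $b$. Its mean has modulus at most $m\tau/b\le b$, and its variance is at most $b^2$. By Bernstein's inequality,
$$\mathsf P\Big\{\max_j\|\hat u_j'\|_\infty>Cb\log n\Big\}\le n^{-3}.\tag{4.5}$$

*Proof of Theorem 4.2(i).* Choose $B=B(q,L,\delta)$ with $\tau\le\delta/3$, and let $b=\sqrt m+tLn^{1/q}$. With probability at least $1-t^{-q}$ we have $\|\xi\|_\infty\le tLn^{1/q}$, and then $\eta=\eta'$. By (4.4) and (4.5),
$$\log(2m)\,\Theta(\eta)\lesssim\sqrt s\,b\log^{5/2}n.$$
Under the hypothesis on $m$, each of the three error terms in (4.3) is at most $\delta/3$. ∎

*Proof of Theorem 4.1.* Let $B=C_1(\log\log n)^{1/\alpha}$. Choose $C_1=C_1(\alpha,L)$ so large that
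$$\max\big\{\tau,\ e^{-(B/L)^\alpha/2}\big\}\le\log^{-5-3/\alpha}n.$$
Let $m_0$ be the bound in the theorem with a large constant $C_0$, rounded up. We may assume $C_0\le\log n$.

Split $\Omega$ into at most $n$ blocks with sizes in $[m_0,2m_0]$. Lower bounds for $\|V_x\xi\|_2^2$ add over the blocks. It therefore suffices to treat $m_0\le m\le2m_0$ with failure probability $O(n^{-3})$.

In this range $\ell\lesssim_\alpha\log\log n$, so $B^2\lambda\lesssim C_0^{-1/2}$. It remains to bound the last term of (4.3).

Suppose first that $s\ge\log^{3+2/\alpha}n$. Take $b=\sqrt{\tau m}+C\log^{1/\alpha}n$, so that $\eta=\eta'$ with probability $1-O(n^{-3})$. By (4.4) and (4.5),
$$\log(2m)\,\Theta(\eta)\lesssim\sqrt s\,b\log^{5/2}n\lesssim\sqrt{sm}+s\log n.$$

Suppose next that $s<\log^{3+2/\alpha}n$. Then $m\le\log^{5+3/\alpha}n$. The variables
$$Z_j=\sum_{i\in\Omega}(|\xi_{i-j}|/L)^\alpha\,\mathbf 1\{|\xi_{i-j}|>B\}$$
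satisfy $\mathsf Ee^{Z_j/2}\le(1+2e^{-(B/L)^\alpha/2})^m\le e^2$. Thus $\max_jZ_j\le8\log n$ with probability $1-O(n^{-3})$. Since $\alpha\le1$, we have $\|u_j\|_1\le LZ_j^{1/\alpha}+m\tau$. By (4.4),
$$\log(2m)\,\Theta(\eta)\lesssim(\log\log n)^{3/2}\sqrt s\log^{1/\alpha}n.$$

In both cases the errors in (4.3) total at most $\delta$ once $C_0$ and $n$ are large. ∎

### 4.3. Proof of Theorem 4.2(ii)

To avoid a logarithmic loss on the largest entries, we test $V_x\xi$ against a bounded vector. That vector must also be nearly orthogonal to the columns generated by the entries of intermediate size. The next lemma supplies it.

**Lemma 4.1.** *Let $1\le s\le n$, and let $u_1,\dots,u_n\in\mathbb R^\Omega$ satisfy $\|\hat u_j\|_\infty\le1$. Put*
$$Q=\Big\{v\in\mathbb R^\Omega:\|v\|_\infty\le1,\ \max_j|\langle u_j,v\rangle|\le16e^{9\sqrt{\log n}}\Big\}.$$
*For $2\le\theta\le n$ and $p=3\log n$, with Euclidean distance,*
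$$\Big\|\sup_{x\in\mathcal K_s}\operatorname{dist}(V_xg,\theta Q)\Big\|_{L_p}\lesssim\frac{\sqrt m}\theta+\theta\sqrt s\log^3n.$$

*Proof.* The supremum is a $\sqrt s$-Lipschitz function of $g$, so it suffices to bound its median.

*Step 1: disjoint frequencies.* Lemmas 2.5 and 2.6, with (4.2), give $\gamma_{2,2}(\mathcal K_s)\lesssim\sqrt s\log n$ in the norm $\|\hat x\|_\infty$. So there is an admissible sequence whose level-$k$ cells have diameter at most $a_k=C2^{-k/2}\sqrt s\log n$. Choose a point in each cell, and let $x_k$ be the point in the cell of $x$. Stop at the first level $K$ with $a_K\le n^{-3}$. Then $K\lesssim\log n$.

Put $\beta=\theta\log n$. For $0\le k\le K$, define successively
$$E_k=\{\omega:|\hat x_k(\omega)|\ge\beta a_k\}\setminus\bigcup_{j<k}E_j,\qquad\hat h_k=\hat x_k\mathbf 1_{E_k},\qquad h=\sum_kh_k.$$
The vector $h_k$ is real and depends only on the level-$k$ cell. It satisfies $\|\hat h_k\|_\infty\le3\beta a_k$. On $E_k$ we have $|\hat x|\ge(\beta-1)a_k$, so $\|h\|_2\le2$.

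For $k\ge1$, let $\hat d_k=(\hat x_k-\hat x_{k-1})\mathbf 1_{E_0\cup\dots\cup E_{k-1}}$. Then $\|\hat d_k\|_\infty\le a_{k-1}$ and $\|d_k\|_2\le2/\beta$. The Fourier transform of $x-h-\sum_kd_k$ is bounded by $(\beta+1)a_K$. Concentration and a union bound at each level give
$$\mathsf E\sup_x\|V_{x-h}g\|_2\lesssim1+\sum_{k=1}^K\Big(\frac{\sqrt m}\beta+2^{k/2}a_k\Big)\lesssim\frac{\sqrt m}\theta+\sqrt s\log^2n.\tag{4.6}$$

*Step 2: potentials.* Call $(F_t)_{0\le t\le4}$ a *potential* if each $F_t$ is 1-Lipschitz on $\mathbb R^\Omega$ and
$$\mathsf EF_{t+\|z\|_2^2}(y+V_zg)\le F_t(y)\quad\text{whenever }t+\|z\|_2^2\le4.$$
Put $y_k=V_{h_0+\dots+h_k}g$ and $t_k=\sum_{j\le k}\|h_j\|_2^2$, with $y_{-1}=0$ and $t_{-1}=0$.

For a fixed level-$k$ cell, $V_{h_k}g$ is independent of $y_{k-1}$, because the frequency sets are disjoint. Hence $F_{t_k}(y_k)-F_{t_{k-1}}(y_{k-1})$ exceeds $3u\beta a_k$ with probability at most $e^{-u^2/2}$. Taking the maximum over cells and summing over $k$ gives
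$$\mathsf E\sup_xF_{\|h\|_2^2}(V_hg)\le F_0(0)+Z,\qquad Z=C\theta\sqrt s\log^3n.\tag{4.7}$$

*Step 3: two choices of potential.* Let $\varphi(a)=(|a|-\theta^{1/3})_+$, and let $g_0$ be a standard Gaussian variable. Define
$$F_t(y)=\Big(\sum_{i\in\Omega}\mathsf E\,\varphi\big(y_i+\sqrt{4-t}\,g_0\big)^2\Big)^{1/2}.$$
This is a potential, since every entry of $V_zg$ has variance $\|z\|_2^2$. Also $F_0(0)\lesssim\sqrt m/\theta$. We have $|a-\theta\sin(a/\theta)|\le1/\theta+2\varphi(a)$, and $\varphi^2$ is convex. With functions of vectors taken entrywise, this gives
$$\|y-\theta\sin(y/\theta)\|_2\le\sqrt m/\theta+2F_t(y).\tag{4.8}$$

Next let $r=2\sqrt{\log n}$ and $N(v)=\big(\sum_{j,\omega}|\widehat{u_jv}(\omega)|^r\big)^{1/r}$, where products are entrywise. Define
$$G_t(y)=\min\big\{\theta\|e^{\mathrm iy/\theta}-v\|_2+Zn^{-2/r}e^{-rt}N(v):v\in\mathbb C^\Omega,\ \|v\|_\infty\le1\big\}.$$
This function is 1-Lipschitz, and the choice $v=\mathbf 1$ shows that $G_0(0)\le Z$.

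To see that $G$ is a potential, let $Y=V_zg/\theta$ and $\sigma=\|z\|_2/\theta$. There is a symmetric probability measure $\nu$ on $\mathbb Z_n$ with
$$\mathsf EY_aY_b=\sigma^2\sum_\omega\nu(\omega)e^{2\pi\mathrm i\omega(a-b)/n}.$$
For $f\in\mathbb C^\Omega$, the $k$-th chaos component of $\widehat{fe^{\mathrm iY}}(\omega)$ has second moment
$$e^{-\sigma^2}\frac{\sigma^{2k}}{k!}\big(|\hat f|^2*\nu^{*k}\big)(\omega).$$
By (2.2),
$$\big\|\widehat{fe^{\mathrm iY}}(\omega)\big\|_{L_r}^2\le\sum_k\frac{(r\sigma^2)^k}{k!}\big(|\hat f|^2*\nu^{*k}\big)(\omega).$$
Put $f=u_jv$ and take the $\ell_{r/2}$ norm over $(j,\omega)$. Convolution with $\nu$ is a contraction, so $\mathsf EN(ve^{\mathrm iY})\le e^{r\|z\|_2^2}N(v)$. Using $ve^{\mathrm iY}$ as a competitor at $y+V_zg$ shows that $G$ is a potential.

*Step 4: conclusion.* With probability at least $1/2$, the supremum in (4.6) and the two suprema in (4.7) are all at most eight times the stated bounds. On this event, for every $x$, there is $v$ with
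$$\|v\|_\infty\le1,\qquad\theta\|e^{\mathrm iV_hg/\theta}-v\|_2\le16Z,\qquad N(v)\le16n^{2/r}e^{4r}=16e^{9\sqrt{\log n}}.$$
Thus $\operatorname{Im}v\in Q$. By (4.6) and (4.8), $\|V_xg-\theta\operatorname{Im}v\|_2\lesssim\sqrt m/\theta+Z$. ∎

*Proof of Theorem 4.2(ii).* Choose $B=B(q,L)$ with $\tau\le1/4$. By Propositions 3.1 and 4.1, with probability at least $1-n^{-3}$, all unit vectors $x\in\mathcal K_s$ satisfy
$$m/2\le\|V_x\zeta\|_2^2\le2m.$$

Let $b=ms^{-1/2}n^{-\varepsilon/3}\ge\sqrt m$. Write $\eta=\eta'+\eta''$, with $\eta'$ as in (4.5). The expected number of nonzero entries of $V_{e_j}\eta''$ is at most $m/b^2\le n^{-\varepsilon/3}$. So with probability at least $1-n^{-3}$, each of these vectors has at most $d=\lceil12/\varepsilon\rceil$ nonzero entries. Since $b>B$, these are entries of $\xi$, and
$$\|V_x\eta''\|_1\le d\sqrt s\,\|\xi\|_\infty,\qquad x\in\mathcal K_s.$$

Condition on $\eta$, outside the exceptional event of (4.5). Apply Lemma 4.1 to the vectors $u_j'/(Cb\log n)$, with $\theta$ a large multiple of $B$. The supremum in that lemma is convex in $g$. By Lemma 2.2(i), we may replace $g$ by $\zeta/(4B)$.

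Thus, with conditional probability at least $1-n^{-3}$, each $x\in\mathcal K_s$ has a vector $v\in4B\theta Q$ with $\|V_x\zeta-v\|_2\le\sqrt m/8$. For a unit vector $x$ and large $n$,
$$\langle V_x\zeta,v\rangle\ge\frac m4,\qquad|\langle V_x\eta',v\rangle|\le CB\theta\sqrt s\,b\,e^{9\sqrt{\log n}}\log n\le\frac m8.$$
Since $\|v\|_\infty\le4B\theta$, we obtain
$$\|V_x\xi\|_1\ge\frac m{32B\theta}-d\sqrt s\,\|\xi\|_\infty.$$
Finally, $\|\xi\|_\infty\le tLn^{1/q}$ with probability at least $1-t^{-q}$. The hypothesis on $m$ then makes the right side at least $m/(64B\theta)$. ∎

### 4.4. Proof of Theorem 4.3

As in the counterexample of [10] for independent rows, columns containing a large entry give a cheaper representation of the data. Here the same large entries occur in every row, so we must control how they interact.

By [6, Theorem 10.11], basis pursuit can recover all $s$-sparse vectors only if $m\ge c_1s\log n$, where $c_1=c_1(\varepsilon)$. We may therefore assume this inequality. For $c\le c_1/2$, it gives
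$$m\le2c\sqrt s\,b_n,\qquad\sqrt{m\log n}\le2c\,c_1^{-1/2}b_n.\tag{4.9}$$
In particular, for large $n$ we have $m\le b_n^2\le n^{1-3\rho}$, where $\rho>0$ depends only on the law.

Choose $b'$ with $\mathsf P\{|\xi_1|>b'\}\asymp n^{\rho-1}$, and let $P=\{k:|\xi_k|>b'\}$. With probability $1-o(1)$, $|P|\asymp n^\rho$.

*Few interactions.* Given $|P|$, list $P$ in random order. For $i\in\Omega$, join distinct points $k,k'\in P$ if $k-k'\in\pm(\Omega-i)$. Exposing vertices one at a time shows that a given labelled forest with $f$ edges is present with probability at most $(4m/n)^f$. Fix an integer $f>1/\rho$. The probability that one of these graphs contains such a forest is at most
$$m\,(4m|P|^2/n)^f=o(1).$$
A graph with no such forest has fewer than $2f$ non-isolated vertices. So with probability $1-o(1)$, each $i\in\Omega$ admits at most $d=4f^2$ ordered pairs of distinct points $k,k'\in P$ with $i+k-k'\in\Omega$.

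*Size of the largest entries.* There are $C_1,c_2$ such that, for every sufficiently large fixed $r$,
$$\xi_1^*\le C_1b_n,\qquad\xi_r^*\ge c_2b_n/\sqrt r$$
with probability at least $1-\varepsilon/4$ for large $n$. For the second bound, use $b'\asymp b_n$ in case (a). In case (b), the number of entries above $c_2b_nr^{-1/q}$ is binomial with mean at least $2r$. Fix $r$ so large that $dC_1/r\le c_2/(4\sqrt r)$.

*An invertible average.* Let $k_1,\dots,k_r\in P$ be the positions of the $r$ largest entries. The matrix $T_k=(\xi_{k+i-i'})_{i,i'\in\Omega}$ consists of columns of $\sqrt m\,\Phi$. Put
$$Z=\frac1r\sum_{l\le r}\operatorname{sgn}(\xi_{k_l})\,T_{k_l}=\bar b\,I+Z_1+Z_2.$$
Here $\bar b\ge\xi_r^*$. The matrix $Z_1$ collects the off-diagonal terms whose index lies in $P$, and $Z_2$ collects the remaining terms.

Each row and column of $Z_1$ contains at most $d$ terms. By Schur's test,
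$$\|Z_1\|\le d\xi_1^*/r\le c_2b_n/(4\sqrt r).$$

Condition on $P$ and $(\xi_k)_{k\in P}$. The other entries are independent and symmetric, with variance at most one. The matrices $M_a=(\mathbf 1\{i-i'=a\})_{i,i'\in\Omega}$ have norm at most one, and $\sum_aM_aM_a^\top=\sum_aM_a^\top M_a=mI$. At most $m^2$ of them are nonzero. Applying Lemma 2.1 to each of the $r$ summands gives
$$\mathsf E\|Z_2\|\lesssim\sqrt{m\log(2m)}+\log(2m)\cdot\begin{cases}\log^{1/\alpha}(2m)&\text{in case (a)},\\ b'&\text{in case (b)}.\end{cases}$$
The second term is $o(b_n)$. By (4.9), if $c$ is small, then $\|Z_2\|\le c_2b_n/(4\sqrt r)$ outside an event of probability $\varepsilon/4$. Then $Z$ is invertible and $\|Z^{-1}\|\le2\sqrt r/(c_2b_n)$.

*A cheaper representation.* Let $x$ be the indicator of a fixed set of size $s$. Since $\mathsf E\|V_x\xi\|_2^2=ms$, we have $\|V_x\xi\|_2\le2\sqrt{ms/\varepsilon}$ with probability at least $1-\varepsilon/4$. The vector $v=Z^{-1}V_x\xi$ then satisfies
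$$\|v\|_1\le\sqrt m\,\|v\|_2\le C_2\,m\sqrt s/b_n\le2cC_2s,$$
where $C_2$ does not depend on $c$. Take $c<1/(2C_2)$.

By the definition of $Z$, we have $Zv=\sqrt m\,\Phi z$ for some $z$ with $\|z\|_1\le\|v\|_1$. Hence $\Phi z=\Phi x$ and $\|z\|_1<s=\|x\|_1$, so basis pursuit does not return $x$. ∎
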